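\documentclass[10pt,journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite,microtype}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\UU}{\mathbb U}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\Jc}{\mathcal J_{\rm c}}
\newcommand{\Js}{\mathcal J_{\rm s}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\col}{col}
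\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks[1]

\begin{document}
\title{Dual-Mode Extremum Seeking With $m$ Bounded Inputs Attains the Sharp Fraction $1/(m+1)$ of the Certified State-Feedback Residence Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The loss of residence time caused by measuring only the cost is determined, in the worst case and in the small-noise limit, for input-affine diffusions whose $m$ inputs lie in a compact set of full affine dimension. The cost is measured exactly, and some admissible input is assumed to decrease it at each nonoptimal point of a compact sublevel set. A descent certificate then gives a number $\Psi$ such that state feedback with a known model retains the plant in this set for a time of exponential order at least $\Psi/\sigma^2$, where $\sigma$ scales the process noise. A dual-mode extremum-seeking controller with $m+1$ estimator states and one tuning frequency is constructed from the input set alone. When the noise vanishes and the frequency grows sufficiently slowly, it holds every such plant near its optimum with exponent at least $\Psi/(m+1)$. This fraction is optimal for every input set. There are smooth plants whose optimal state-feedback exponent is arbitrarily close to $\Psi$ and whose optimal cost-feedback exponent, even with a known model, is arbitrarily close to $\Psi/(m+1)$. For driftless plants with inputs in a ball, the sharp fraction for the time spent near the optimum is $1/(2\sqrt m)$, and the free Brownian particle with a range measurement is extremal. For a hydrodynamic saddle trap, an explicit actuator amplitude secures any prescribed fraction, below one, of the largest possible exponent.
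\end{abstract}

\section{Introduction}\label{secI}

Extremum seeking control (ESC) optimizes the operation of a plant from measurements of a scalar cost, without a model of the dynamics or of the cost. The classical theory applies to stable plants that are optimized slowly \cite{KrsticWang}. Lie-bracket designs \cite{Durr} also stabilize unknown plants when the cost is a control Lyapunov function \cite{ScheinkerCLF}, and can do so with bounded update rates \cite{ScheinkerBounded}. Proportional--integral and dual-mode designs act on the time scale of the plant and compensate an unknown holding input \cite{GuayDochain,GuayAtta}. All of these schemes spend part of the available actuation on finding a direction of descent.

Most stochastic results concern random probing or noisy measurements \cite{LiuKrstic,Stankovic}. Averaging of bounded ESC in the presence of a Brownian term is studied in \cite{ScheinkerIto}. The starting point of this paper is the work of Guay, Wang, Cao, and Damjanovic \cite{Source}, who consider unknown, possibly unstable plants driven by process noise of amplitude $\sigma$. They prove that a cosine feedback keeps the plant near its optimum for times of order $\exp(c/\sigma^2)$. The exponent $c$ is not optimized, and the input amplitude grows as the square root of a frequency that must be sufficiently large. In their particle-trap example, the stagnation point moves by forty widths of the detection spot. Actuation constraints are left for future work. This raises a basic question: with a given actuator, how long can cost feedback hold a diffusion near its optimum, compared with state feedback?

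The state-feedback side of this comparison is the subject of residence-time control \cite{Meerkov,DupuisKushner}, which builds on the exit problem of \cite{FW}. Under partial observation, small-noise problems lead to games whose information state is in general infinite dimensional \cite{JBE}. Explicit dual controllers are known for particular linear problems, including a diffusion with unknown control sign \cite{BKR}, a discrete-time integrator with magnitude measurements \cite{Kjellqvist}, and single-input systems with measured state and unknown input vector \cite{Rantzer}. The last two bound an $\ell_2$ gain and are the closest in spirit to the present work. We are not aware of an earlier sharp residence exponent for extremum seeking.

The controller proposed here combines several established ideas. Estimation of the drift and input sensitivity of the cost is used in \cite{GuayDochain}. The energy identity of the gradient estimator underlies the $H^\infty$ optimality of the LMS algorithm \cite{Hassibi}. Adding a ramp to the cost comes from sliding-mode optimization \cite{Korovin}. The probing rule rests on the Kiefer--Wolfowitz theorem \cite{KW}. Optimal designs reweighted by predicted performance, combined with online regression, were developed for linear bandits in \cite{FKQR,Zhu}, extending inverse gap weighting \cite{AbeLong}. Those works weight by a predicted suboptimality gap with a tuned gain, and they bound regret. We weight by the predicted rate of increase of the cost, which needs no gain and gives the exact constant in the residence problem.

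The main result is that the worst-case price of cost feedback is a factor $m+1$ in the residence exponent, where $m$ is the number of inputs. It does not depend on the shape of the input set. We assume exact cost measurements, small noise, and a cost that is a control Lyapunov function under the input constraint. The benchmark is the exponent $\Psi$ that this function certifies for steepest-descent state feedback. The contributions are as follows.
\begin{enumerate}
\item[(i)] A controller that alternates between descent and D-optimal probing attains the exponent $\Psi/(m+1)$ on every plant of the class, in the limit of small noise and large frequency. It uses no model and no parameter bounds. One estimate gives capture and residence at all cost levels (Theorem~\ref{thm:main}).
\item[(ii)] For every input set, the fraction $1/(m+1)$ cannot be increased uniformly over the class. The converse covers randomized controllers with unlimited memory that know the plant and the noise level. On the plants used to prove it, $\Psi$ is arbitrarily close to the optimal state-feedback exponent (Theorem~\ref{thm:converse}).
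\item[(iii)] For driftless plants with inputs in a ball, a simpler probing rule attains $\Psi/(2\sqrt m)$. For a Brownian particle observed through its distance from the optimum, this is the optimal exponent of the time spent in a vanishing neighborhood of the optimum (Theorem~\ref{thm:free}).
\item[(iv)] For the saddle trap of \cite{Source}, the exponent is bounded below explicitly in terms of the actuator amplitude. The bound tends to the largest possible value as the amplitude grows (Proposition~\ref{prop:trap}).
\end{enumerate}

Section~\ref{secII} collects the tools, and Section~\ref{secIII} states the problem. The controller is defined in Section~\ref{secIV}. Its deterministic and stochastic properties are proved in Sections~\ref{secV} and~\ref{secVI}. Section~\ref{secVII} contains the converse results, Section~\ref{secVIII} treats the trap, and Section~\ref{secIX} gives conclusions. A covariance inequality is proved in the Appendix.

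\section{Preliminaries}\label{secII}

We write $|\cdot|$ for the Euclidean norm and $I_n$ for the identity matrix. The energy of a disturbance $w$ on the time interval under consideration is $\cE(w)=\frac12\int|w|^2\dd t$. The letter $C$ denotes constants that may change from line to line and never depend on the frequency $\omega$ or the noise amplitude $\sigma$. Stochastic equations are of It\^o type.

The input set $\UU\subset\R^m$, $m\ge1$, is compact and lies in no affine hyperplane. It need not be convex. For $\vartheta\in\R^{m+1}$, put
\[
 \varphi(u)=\col(1,u),\qquad \mu_\vartheta(u)=\varphi(u)\tp\vartheta .
\]
Let $\varrho=\max_{\UU}|\varphi|^2$ and $e_0=\col(1,0,\ldots,0)\in\R^{m+1}$.

\subsection{Exponential moments and changes of measure}

Let $F(t,x)$ and $\Sigma(x)$ be measurable, bounded by $M$, and $M$-Lipschitz in $x$. On $[0,\delta]$, $\delta\le1$, consider
\[
 \dd X=F\dd t+\sigma\Sigma\,\dd B,\qquad \dot x^w=F+\Sigma w,
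\]
with a common deterministic initial state. The first lemma turns a deterministic energy inequality into an exponential moment bound.

\begin{lemma}\label{lem:transfer}
Let $H:C([0,\delta];\R^n)\to[0,M]$ have Lipschitz constant $L_H$ in the supremum norm. If $H(x^w)\le A+\cE(w)$ for all $w\in L^2$, then
\[
 \sigma^2\log\E e^{H(X)/\sigma^2}\le A+C L_H\sigma\sqrt\delta,
\]
where $C$ depends only on $M$ and the dimensions.
\end{lemma}
\begin{proof}
By the Bou\'e--Dupuis formula \cite{BoueDupuis}, the left side equals $\sup_w\E[H(X^w)-\cE(w)]$. The supremum is over progressively measurable $w$ of finite mean energy, and $X^w$ solves the stochastic equation with the added drift $\Sigma w$. The hypothesis at $w=0$ gives $A\ge0$. On $\{\cE(w)>M\}$, the integrand is therefore at most $A$. On the complement, Gr\"onwall's inequality with the integrable rate $M(1+|w|)$ gives
\[
 \sup_t|X^w_t-x^w_t|\le C\sigma\sup_t\Big|\int_0^t\Sigma(X^w)\dd B\Big| .
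\]
There the integrand is at most $A+L_H\sup_t|X_t^w-x_t^w|$. Doob's inequality completes the proof.
\end{proof}

Suppose next that $\Q$ is obtained from $\Prob$ by Girsanov's theorem, so that the drift gains a term $\Sigma w$, with $w$ bounded and progressively measurable on a finite horizon. The relative entropy of $\Q$ with respect to $\Prob$ is $\sigma^{-2}\E^{\Q}\cE(w)$. The data-processing inequality gives, for every event $\mathcal A$,
\begin{equation}\label{eq:entropy}
 -\Q(\mathcal A)\,\sigma^2\log\Prob(\mathcal A)\le\E^{\Q}\cE(w)+\sigma^2\log2 .
\end{equation}

\subsection{Weighted optimal designs}

Let $N=1+(m+1)(m+2)/2$. A \emph{design} consists of points $u_1,\ldots,u_N\in\UU$ and weights $q_j\ge0$ with sum one. The next lemma is the part of the Kiefer--Wolfowitz theorem \cite{KW} that we need.

\begin{lemma}\label{lem:KW}
Let $\hat\mu:\UU\to(0,\infty)$ be continuous, and let a design maximize the determinant of
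\[
 \mathsf M=\sum_j q_j\frac{\varphi(u_j)\varphi(u_j)\tp}{\hat\mu(u_j)} .
\]
Then $\mathsf M\succ0$ and, for all $u\in\UU$,
\begin{equation}\label{eq:KW}
 \varphi(u)\tp\mathsf M^{-1}\varphi(u)\le(m+1)\hat\mu(u).
\end{equation}
\end{lemma}
\begin{proof}
By Carath\'eodory's theorem, the designs generate the whole convex hull of the matrices $\mathsf M_u=\varphi(u)\varphi(u)\tp/\hat\mu(u)$. This hull is compact. It contains a positive definite matrix because $\varphi(\UU)$ spans $\R^{m+1}$. At a maximizer, the derivative of $\log\det$ in the direction $\mathsf M_u-\mathsf M$ is nonpositive, which is \eqref{eq:KW}.
\end{proof}

\section{Problem Formulation}\label{secIII}

The plant is
\begin{equation}\label{eq:plant}
\begin{aligned}
 \dd X_t&=[f(X_t)+G(X_t)u_t]\dd t+\sigma\Sigma(X_t)\dd B_t,\\
 Y_t&=h(X_t),\qquad u_t\in\UU,
\end{aligned}
\end{equation}
on an open set $D\subset\R^n$. We abbreviate $F(x,u)=f(x)+G(x)u$.

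\begin{assumption}\label{ass:regular}
The maps $f,G,\Sigma$ are locally Lipschitz and $h\in C^2(D)$. For a given level $L$, the set $\cS=\{x\in D:h(x)\le L\}$ is compact, and $h^\star=\min_{\cS}h<L$.
\end{assumption}

The initial state is deterministic with $Y_0<L$. The plant is lost at time $\tau=\inf\{t:Y_t\ge L\}$. Define
\[
 \vartheta(x)=\col(f\tp\nabla h,\,G\tp\nabla h),\qquad s(x)=|\Sigma\tp\nabla h| .
\]
Thus $\mu_{\vartheta(x)}(u)$ is the noise-free rate of change of the cost, and $\sigma s(x)$ is its noise amplitude. The fastest available descent rate is
\[
 g(x)=\max_{u\in\UU}\,[-\mu_{\vartheta(x)}(u)] .
\]

\begin{definition}\label{def:certificate}
A \emph{certificate} for a continuous function $p:\cS\to\R$ is a function $\Gamma\in C([h^\star,L])\cap C^1((h^\star,L])$ with $\Gamma(h^\star)=0$ and $\Gamma'>0$, such that
\[
 p(x)>0,\qquad p(x)\ge\Gamma'(h(x))\,s(x)^2
\]
for all $x\in\cS$ with $h(x)>h^\star$. A certificate for $2g$ is a \emph{descent certificate}.
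\end{definition}

\begin{assumption}\label{ass:descent}
The plant has a descent certificate $\Psi$.
\end{assumption}

\begin{remark}
The inequality $2g\ge\Psi'(h)s^2$ is the Hamilton--Jacobi inequality of the exit problem for $\Psi\circ h$. A descent certificate exists whenever $g>0$ on $\cS\cap\{h>h^\star\}$: take for $\Psi'$ a positive continuous minorant of $y\mapsto\min_{y\le h\le L}2g/(1+s^2)$. In particular, one exists on a small sublevel set under the hypotheses of \cite[Prop.~2]{Source}, if the holding input is interior to $\UU$. The regional certificate of \cite{Source} does not require the cost itself to decrease, and we do not cover every plant that admits it. On the other hand, we need no rank condition on $G$ and no nondegeneracy of the minimum or of the noise.
\end{remark}

For $h^\star<y\le L$, performance is measured by
\[
 \cT_y=\E\int_0^\tau\ind_{\{Y_t<y\}}\dd t ,
\]
the mean time spent below cost $y$ before the plant is lost. In particular, $\cT_L=\E\tau$.

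A \emph{cost-feedback law} is a progressively measurable $\UU$-valued functional of the past of $Y$ and of an independent random seed $\xi$, for which the closed loop has a weak solution. A \emph{state-feedback law} may use the past of $X$. Set
\[
 \Jc(y)=\limsup_{\sigma\downarrow0}\sigma^2\log\sup\cT_y ,
\]
with the supremum over cost-feedback laws. Define $\Js(y)$ in the same way for state feedback. In both suprema, the law may depend on the plant, the initial state, and $\sigma$. All lower bounds below also hold for the lower limit.

\section{Dual-Mode Controller}\label{secIV}

The controller has a frequency $\omega\ge1$. Put
\[
 \delta=\omega^{-1},\qquad \eps=\omega^{-1/4},\qquad t_k=k\delta .
\]
Its state is a vector $\hat\vartheta_k\in\R^{m+1}$ with $\hat\vartheta_0=0$. The affine function $\hat\mu_k=\mu_{\hat\vartheta_k}$ predicts the rate of change of $Y_t+\eps t$.

A \emph{probing rule} is a Borel map that assigns a design to each $\hat\vartheta$ with $\min_{\UU}\mu_{\hat\vartheta}>0$. On the cycle $[t_k,t_{k+1})$, one of two modes is used.

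\emph{Descent mode.} If $\min_{\UU}\hat\mu_k\le0$, a minimizer of $\hat\mu_k$ is applied throughout the cycle.

\emph{Probing mode.} Otherwise, the points of the design are applied in turn, with dwell times
\begin{equation}\label{eq:dwell}
 \delta_j=\delta\,\frac{q_j/\hat\mu_k(u_j)}{\sum_iq_i/\hat\mu_k(u_i)} .
\end{equation}

At the end of the cycle, the state is updated by
\begin{equation}\label{eq:update}
\begin{aligned}
 \hat\vartheta_{k+1}&=\Pi\big(\hat\vartheta_k+(\varrho\delta)^{-1}\Delta_k\big),\\
 \Delta_k&=\int_{t_k}^{t_{k+1}}\varphi(u_t)\big[\dd Y_t+(\eps-\hat\mu_k(u_t))\dd t\big],
\end{aligned}
\end{equation}
where $\Pi$ is the projection onto the ball of radius $1/\eps$ about zero. The input is piecewise constant, so $\Delta_k$ is computed from at most $N+1$ samples of the cost. The input is fixed at the start of each cycle, so the closed loop has a unique strong solution up to $\tau$. The two modes differ from the proportional and integral modes of \cite{Source}. The effect of an unknown offset enters through the first component of $\hat\vartheta_k$.

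We use two probing rules. The \emph{D-optimal rule} selects the design of Lemma~\ref{lem:KW} for $\hat\mu=\mu_{\hat\vartheta}$. This design and the descent input optimize jointly continuous functions over compact sets, so both admit Borel selections. The \emph{axis rule} applies when $\UU$ is the ball of radius $U$ about zero. It puts equal weights on the $2m$ points where the coordinate axes meet the boundary.

\begin{definition}
A continuous function $\kappa:\R^{m+1}\to\R$ is an \emph{index} of a probing rule if
\begin{equation}\label{eq:index}
 \sum_jq_j\frac{[\mu_{\hat\vartheta}(u_j)-\mu_\vartheta(u_j)]^2}{\mu_{\hat\vartheta}(u_j)}\ge2\kappa(\vartheta)
\end{equation}
for every $\vartheta$ and every $\hat\vartheta$ in the domain of the rule.
\end{definition}

\begin{proposition}\label{prop:index}
For $\vartheta=\col(\alpha,\ell)$, the D-optimal and axis rules have the respective indices
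\begin{align}
 \kappa_D(\vartheta)&=\frac2{m+1}\max_{u\in\UU}\,[-\mu_\vartheta(u)],\label{eq:kD}\\
 \kappa_A(\vartheta)&=\Big(\frac1m\sum_{i=1}^m\max\{\alpha^2,U^2\ell_i^2\}\Big)^{1/2}-\alpha .\label{eq:kA}
\end{align}
\end{proposition}
\begin{proof}
Write $\mu=\mu_\vartheta$ and $\hat\mu=\mu_{\hat\vartheta}$. For the D-optimal rule, the left side of \eqref{eq:index} is $S=(\hat\vartheta-\vartheta)\tp\mathsf M(\hat\vartheta-\vartheta)$. For each $u\in\UU$, Cauchy--Schwarz and \eqref{eq:KW} give
\[
 (m+1)S\ge\frac{[\hat\mu(u)-\mu(u)]^2}{\hat\mu(u)}\ge-4\mu(u).
\]
This proves \eqref{eq:kD}.

For the axis rule, let $\hat\alpha=\hat\mu(0)>0$. The left side of \eqref{eq:index} equals $\hat\alpha-2\alpha+\sum_jq_j\mu(u_j)^2/\hat\mu(u_j)$. The values at the two points on axis $i$ satisfy
\[
 \frac{\mu_+^2}{\hat\mu_+}+\frac{\mu_-^2}{\hat\mu_-}
 \ge\frac{(|\mu_+|+|\mu_-|)^2}{2\hat\alpha}
 =\frac{2\max\{\alpha^2,U^2\ell_i^2\}}{\hat\alpha}.
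\]
Summing over $i$ and minimizing over $\hat\alpha>0$ proves \eqref{eq:kA}.
\end{proof}

\section{Deterministic Dissipation Inequalities}\label{secV}

We first bound the disturbance energy needed to raise the cost during one cycle, taken to be $[0,\delta]$. The estimator states at its ends are denoted by $\hat\vartheta$ and $\hat\vartheta^+$.

\subsection{Frozen coefficients}

\begin{lemma}\label{lem:cycle}
Let $\kappa$ be an index of the probing rule. Suppose that the measured cost is absolutely continuous and $v=\dot Y+\eps\in L^2$. Let $\vartheta\in\R^{m+1}$ and $0\le\lambda\le\max\{\kappa(\vartheta),0\}$, and suppose that $\vartheta^\circ=\vartheta+\lambda e_0$ has norm at most $1/\eps$. Then
\begin{equation}\label{eq:cycle}
\begin{split}
 \lambda\int_0^\delta v\,\dd t
 +\frac{\varrho\delta}2\big(|\hat\vartheta^+-\vartheta^\circ|^2-|\hat\vartheta-\vartheta^\circ|^2\big)\\
 \le\frac12\int_0^\delta[v-\mu_\vartheta(u_t)]^2\dd t .
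\end{split}
\end{equation}
\end{lemma}
\begin{proof}
Write $\mu=\mu_\vartheta(u_t)$, $\hat\mu=\mu_{\hat\vartheta}(u_t)$, and $\Delta=\int\varphi\,(v-\hat\mu)\dd t$. Cauchy--Schwarz gives $|\Delta|^2\le\varrho\delta\int(v-\hat\mu)^2\dd t$. The projection is nonexpansive and fixes $\vartheta^\circ$. The second term on the left of \eqref{eq:cycle} is thus at most
\[
\begin{split}
 &\Delta\tp(\hat\vartheta-\vartheta^\circ)+\frac{|\Delta|^2}{2\varrho\delta}\\
 &\le\int\big[(v-\hat\mu)(\hat\mu-\mu-\lambda)+\tfrac12(v-\hat\mu)^2\big]\dd t\\
 &=\int\big[\tfrac12(v-\mu)^2-\lambda v\big]\dd t
  +\int\big[\lambda\hat\mu-\tfrac12(\hat\mu-\mu)^2\big]\dd t .
\end{split}
\]
It remains to show that the last integral is nonpositive. In descent mode, this follows from $\hat\mu\le0$. In probing mode, \eqref{eq:dwell} makes it a positive multiple of
\[
 \lambda-\frac12\sum_jq_j\frac{[\mu_{\hat\vartheta}(u_j)-\mu_\vartheta(u_j)]^2}{\mu_{\hat\vartheta}(u_j)} .
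\]
The sum is nonnegative and satisfies \eqref{eq:index}, so this quantity is nonpositive.
\end{proof}

Neither $\vartheta$ nor $\lambda$ appears in the controller. We may therefore choose them as functions of the unknown plant state. Convergence of the estimator is not needed.

\subsection{A Lyapunov function for the nonlinear plant}\label{sec:W}

Let Assumption~\ref{ass:regular} hold. In this subsection and in Section~\ref{secVI}, we multiply $f,G,\Sigma,h$ by a smooth cutoff that has compact support in $D$ and equals one near $\cS$. The closed loop is unchanged up to $\tau$, and $f,G,\Sigma,h,\nabla h$ become bounded and Lipschitz on $\R^n$.

Let $\Gamma$ be a certificate for $x\mapsto\kappa(\vartheta(x))$, and fix $\gamma>0$. Choose $h^\star<y_1<y_2<L$ and $\eta\in(0,1)$ with
\[
 \Gamma(y_2)\le\gamma/2,\qquad [1-(1-\eta)^3]\Gamma(L)\le\gamma/2 .
\]
Take a smooth nondecreasing $\Phi$ that vanishes on $(-\infty,y_1]$, has compactly supported derivative, and satisfies
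\[
\begin{aligned}
 \Phi'&\le(1-\eta)^2\Gamma'&&\text{on }[y_1,L],\\
 \Phi'&\ge(1-\eta)^3\Gamma'&&\text{on }[y_2,L].
\end{aligned}
\]
Then $\Gamma-\gamma\le\Phi\le\Gamma$ on $[h^\star,L]$, and $c_0=\frac12\min_{[y_2,L]}\Phi'$ is positive. For $s_0>0$, define the bounded Lipschitz functions
\[
 \nu(x)=\frac{1-\eta}{s(x)^2+s_0},\qquad \lambda(x)=\frac{\Phi'(h(x))}{\nu(x)} .
\]
On the compact set $\cS\cap\{h\ge y_1\}$, the function $\kappa(\vartheta(x))$ has a positive minimum, and
\[
 \lambda(x)\le(1-\eta)\kappa(\vartheta(x))+s_0\max_{[y_1,L]}\Gamma' .
\]
Fix $s_0$ so that the right side is at most $(1-\eta/2)\kappa(\vartheta(x))$ there. On the rest of $\cS$, $\lambda=0$. By uniform continuity, for all large $\omega$,
\begin{equation}\label{eq:lambda}
 0\le\lambda(x)\le\max\{\kappa(\vartheta(x)+\eps e_0),0\},\qquad x\in\cS .
\end{equation}
With $\vartheta^\circ(x)=\vartheta(x)+(\eps+\lambda(x))e_0$, set
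\begin{equation}\label{eq:W}
 W(x,\hat\vartheta)=\Phi(h(x))+\frac{\varrho\delta}2\,\nu(x)|\hat\vartheta-\vartheta^\circ(x)|^2 .
\end{equation}
Recall that $\delta=\eps^4$. For $|\hat\vartheta|\le1/\eps$, the second term is at most $C\eps^2$. Its Lipschitz constants are at most $C\eps^2$ in $x$ and $C\eps^3$ in $\hat\vartheta$.

\begin{proposition}\label{prop:W}
For all sufficiently large $\omega$, the following holds. Let $x_0\in\cS$, $|\hat\vartheta|\le1/\eps$, and $w\in L^2$. Apply one controller cycle to $\dot x=F(x,u)+\Sigma(x)w$, $x(0)=x_0$, and put $W_0=W(x_0,\hat\vartheta)$. Then
\begin{align}
 W(x(\delta),\hat\vartheta^+)&\le W_0-\eps\delta[\Phi'(h(x_0))-C\eps]+\cE(w),\label{eq:Wstep}\\
 \max_{t\le\delta}\Phi(h(x(t)))&\le W_0+C\delta+\cE(w).\label{eq:Wmax}
\end{align}
\end{proposition}
\begin{proof}
Write $\cE=\cE(w)$ and $d_x=\max_{t\le\delta}|x(t)-x_0|$. Boundedness of the coefficients gives $d_x\le C(\delta+\sqrt{\delta\cE})$. Since $\Phi\circ h$ is Lipschitz, Young's inequality proves \eqref{eq:Wmax}. We also have
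\begin{equation}\label{eq:dx}
 d_x\le C(\delta+\cE),\qquad d_x^2\le C\delta(\delta+\cE).
\end{equation}

The functions $W$ and $\Phi'$ are bounded uniformly in $\omega$. Hence \eqref{eq:Wstep} is immediate when $\cE$ exceeds a fixed constant, and we may assume $\cE\le C$. Put $v=\frac{\dd}{\dd t}h(x)+\eps$ and $\mu=\mu_{\vartheta(x_0)}(u_t)+\eps$. Then
\[
 |v-\mu|\le s(x_0)|w|+Cd_x(1+|w|).
\]
Because $\nu s^2\le1-\eta$, it follows that
\begin{equation}\label{eq:residual}
 \frac{\nu(x_0)}2\int(v-\mu)^2\dd t\le(1-\eta/2)\cE+Cd_x^2 .
\end{equation}
Taylor's formula bounds the increment of the first term of \eqref{eq:W} by
\[
 \nu(x_0)\lambda(x_0)\int v\,\dd t-\eps\delta\,\Phi'(h(x_0))+Cd_x^2 .
\]
In the second term, replacing $x(\delta)$ by $x_0$ causes an error of at most $C\eps^2d_x$. For large $\omega$, \eqref{eq:lambda} and boundedness of $\vartheta^\circ$ allow us to apply Lemma~\ref{lem:cycle} with $\vartheta(x_0)+\eps e_0$ and $\lambda(x_0)$. Multiplying \eqref{eq:cycle} by $\nu(x_0)$ and using \eqref{eq:dx}--\eqref{eq:residual} gives
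\[
\begin{split}
 W(x(\delta),\hat\vartheta^+)-W_0\le{}&-\eps\delta\,\Phi'(h(x_0))+(1-\eta/2)\cE\\
 &+C\eps^2(\delta+\cE).
\end{split}
\]
This implies \eqref{eq:Wstep} once $C\eps^2\le\eta/2$.
\end{proof}

\section{Stochastic Regulation and Residence}\label{secVI}

The next theorem treats the proposed controller and its benchmark together. \emph{Sampled steepest descent} is the state feedback that holds a Borel-selected minimizer of $\mu_{\vartheta(X_{t_k})}$ during cycle $k$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:regular} hold, and consider one of the following cases.
\begin{enumerate}
\item[(a)] Assumption~\ref{ass:descent} holds, the controller uses the D-optimal rule, and $\Gamma=\Psi/(m+1)$.
\item[(b)] The controller uses a probing rule with index $\kappa$, and $\Gamma$ is a certificate for $x\mapsto\kappa(\vartheta(x))$.
\item[(c)] Assumption~\ref{ass:descent} holds, the input is sampled steepest descent, and $\Gamma=\Psi$.
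\end{enumerate}
For each $\gamma>0$, there exist $c_0,\omega_0>0$ such that, for $\omega\ge\omega_0$ and $0<\sigma\le\omega^{-5/4}$,
\begin{equation}\label{eq:main}
\begin{split}
 &\Prob\{Y_{t'}\ge y\text{ for some }t'\in[t,t+T],\ t'\le\tau\}\\
 &\quad\le e^{-(\Gamma(y)-\gamma)/\sigma^2}
 \Big[1+T+e^{(\Gamma(Y_0)-c_0\eps t)/\sigma^2}\Big].
\end{split}
\end{equation}
The estimate holds for every initial state with $Y_0<L$, every $y\in(h^\star,L]$, and all $t,T\ge0$.
\end{theorem}
\begin{proof}
Case (a) is a special case of (b), because $\kappa_D(\vartheta(x))=2g(x)/(m+1)$. Consider (b), and use the construction of Section~\ref{sec:W}. Put $W_k=W(X_{t_k},\hat\vartheta_k)$, and let $\E_k$ denote conditional expectation at time $t_k$.

Given the past at $t_k$, the input on the next cycle is deterministic, and $W_{k+1}$ is a bounded functional of the state path on that cycle. The update \eqref{eq:update} is $C/\delta$-Lipschitz in this path. The functional is therefore $C/\eps$-Lipschitz. Since $\sigma\le\eps^5$, the error term in Lemma~\ref{lem:transfer} is at most $C\sigma\eps\le C\eps^2\delta$. On $\{t_k\le\tau\}$, \eqref{eq:Wstep} gives
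\[
 \sigma^2\log\E_ke^{W_{k+1}/\sigma^2}\le W_k-\eps\delta[\Phi'(Y_{t_k})-C\eps].
\]
For large $\omega$, the right side is at most $W_k-c_0\eps\delta$ if $Y_{t_k}\ge y_2$, and at most $\gamma$ otherwise. Hence $Z_k=e^{W_k/\sigma^2}\ind_{\{t_k\le\tau\}}$ satisfies
\[
 \E Z_{k+1}\le e^{-c_0\eps\delta/\sigma^2}\,\E Z_k+e^{\gamma/\sigma^2}.
\]
The contraction factor is at most $\exp(-c_0\eps^{-5})\le1/2$ for large $\omega$. As $W_0\le\Gamma(Y_0)+C\eps^2$, iteration yields
\begin{equation}\label{eq:Zk}
 \E Z_k\le e^{(\Gamma(Y_0)+C\eps^2-c_0\eps t_k)/\sigma^2}+2e^{\gamma/\sigma^2}.
\end{equation}

Next apply Lemma~\ref{lem:transfer} to \eqref{eq:Wmax}. Markov's inequality and $\Phi\ge\Gamma-\gamma$ give
\[
 \Prob\Big\{t_k\le\tau,\ \max_{[t_k,t_{k+1}]}Y\ge y\Big\}
 \le e^{-(\Gamma(y)-\gamma-C\delta)/\sigma^2}\,\E Z_k .
\]
The interval $[t,t+T]$ is covered by at most $\omega T+2$ cycles, each with $t_k\ge t-\delta$. Sum over these cycles, using a geometric series for the first term of \eqref{eq:Zk}. The probability in \eqref{eq:main} is at most
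\[
 4\omega\,e^{-(\Gamma(y)-2\gamma-C\eps^2)/\sigma^2}
 \Big[1+T+e^{(\Gamma(Y_0)-c_0\eps t)/\sigma^2}\Big].
\]
Since $\sigma^{-2}\ge\omega^{5/2}$, we have $4\omega e^{C\eps^2/\sigma^2}\le e^{\gamma/\sigma^2}$ for large $\omega$. Replacing $\gamma$ by $\gamma/3$ proves (b).

For (c), use Section~\ref{sec:W} with $\kappa(\vartheta)=2\max_{\UU}(-\mu_\vartheta)$ and $W=\Phi\circ h$. On a cycle starting at $x_0$, the frozen rate is $\mu=\eps-g(x_0)$, and \eqref{eq:lambda} reads $0\le\lambda\le\max\{-2\mu,0\}$. Thus
\[
 \tfrac12(v-\mu)^2-\lambda v\ge-\lambda(\mu+\lambda/2)\ge0 .
\]
This replaces Lemma~\ref{lem:cycle}. The proofs of Proposition~\ref{prop:W} and of (b) then apply with the estimator terms deleted.
\end{proof}

After the capture time $\Gamma(L)/(c_0\eps)$, the last exponential in \eqref{eq:main} is at most one. The same controller then gives the exponent $\Gamma(y)-\gamma$ at all levels $y$ simultaneously. This has the following consequence for the mean time spent near the optimum.

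\begin{corollary}\label{cor:lower}
In each case of Theorem~\ref{thm:main}, let $\omega\to\infty$ as $\sigma\downarrow0$, with $\omega\le\sigma^{-4/5}$. Then, for every $y\in(h^\star,L]$,
\[
 \liminf_{\sigma\downarrow0}\sigma^2\log\cT_y\ge\Gamma(L).
\]
Any smaller exponent is achieved with a sufficiently large fixed $\omega$. In particular, Assumptions~\ref{ass:regular}--\ref{ass:descent} imply
\begin{equation}\label{eq:lower}
 \Js(y)\ge\Psi(L),\qquad \Jc(y)\ge\frac{\Psi(L)}{m+1}.
\end{equation}
\end{corollary}
\begin{proof}
Take $0<2\gamma<\min\{\Gamma(y),\Gamma(L)-\Gamma(Y_0)\}$ and $T_\sigma=e^{(\Gamma(L)-2\gamma)/\sigma^2}$, and let $\omega_0\le\omega\le\sigma^{-4/5}$. At level $L$ and $t=0$, \eqref{eq:main} gives $\Prob\{\tau\le T_\sigma\}\to0$. With $T=0$, it gives $\Prob\{t\le\tau,\,Y_t\ge y\}\to0$, uniformly for $t\ge\Gamma(L)/(c_0\eps)$. Since $1/\eps\le\sigma^{-1/5}=o(T_\sigma)$, integration in $t$ yields $\cT_y\ge(1-o(1))T_\sigma$. The number $\gamma$ is arbitrarily small.
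\end{proof}

\section{Limits of Cost Feedback}\label{secVII}

The converse results use escape paths that produce the same cost record. The controller must respond to all of them with the same input, so their energies can be averaged.

Throughout this section, $D=\R^n$, $h(x)=|x|^2/2$, and $L=1/2$. Write $\theta=x/|x|$ and $P_\theta=I_n-\theta\theta\tp$. We consider plants for which $f$ is Lipschitz, $G$ is constant, $|F|\le3$, and
\begin{equation}\label{eq:Sigma}
 \Sigma(x)=I_n+K(|x|)P_\theta .
\end{equation}
Here $K\ge0$ is smooth, vanishes near zero, and is eventually constant. Then $\Sigma\theta=\theta$ and $\Sigma\succeq I_n$. By Girsanov's theorem \cite[Sec.~5.3]{KS}, every progressively measurable feedback yields a weak solution that is unique in law. Away from the origin,
\begin{equation}\label{eq:radial}
 \dd|X|=[\theta\tp F(X,u)+\sigma^2\iota(|X|)]\dd t+\sigma\theta\tp\dd B,
\end{equation}
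where $\iota(r)=(n-1)(1+K(r))^2/(2r)$.

\subsection{Indistinguishable escape paths}

\begin{definition}\label{def:decoy}
A \emph{decoy} from $x_0$, with parameters $\eta,M,T_0>0$, consists of a random label $e$ and a measurable nonanticipating rule. For each label and each measurable input $u(\cdot)$ with values in $\UU$, the rule gives a disturbance $w^e$ with $|w^e|\le M$. The solutions of
\[
 \dot x^e=F(x^e,u)+\Sigma(x^e)w^e,\qquad x^e(0)=x_0,
\]
must have a common norm $R(t)\ge2\eta$ up to the first time $t_R$ at which $R=1+\eta$, and $t_R\le T_0$. The \emph{energy} of the decoy is
\[
 \sup_{u(\cdot)}\avg{\frac12\int_0^{t_R}|w^e|^2\dd t},
\]
where $\avg{\cdot}$ denotes the average over the label.
\end{definition}

The common norm may depend on the input. This freedom is used in Section~\ref{sec:free}.

\begin{lemma}\label{lem:decoy}
Suppose that there is a decoy from $X_0$ with energy at most $\Lambda$. Then every cost-feedback law satisfies
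\[
 \sigma^2\log\Prob\{\tau\le T_0\}\ge-\Lambda-o(1)
\]
as $\sigma\downarrow0$. The remainder depends only on the plant and on $\eta,M,T_0,\Lambda$. If the label is deterministic, the same holds for every state-feedback law.
\end{lemma}
\begin{proof}
Evaluate $x^e$, $w^e$, and $R$ along the realized input, and put
\[
 \varsigma=t_R\wedge\inf\{t:\big||X_t|-R(t)\big|\ge\eta\}.
\]
Before $\varsigma$, we have $|X|\ge\eta$. With $\theta=X/|X|$, define the bounded correction
\[
 c^e=\dot R-\theta\tp[F(X,u)+w^e]-\sigma^2\iota(|X|).
\]
Let $\Q^e$ be the measure under which the drift gains the term $\Sigma(X)\tilde w^e$, where $\tilde w^e=(w^e+c^e\theta)\ind_{\{t<\varsigma\}}$. By \eqref{eq:radial}, under $\Q^e$,
\begin{equation}\label{eq:common}
 \dd|X_t|=\dot R\,\dd t+\sigma\dd\beta_t,\qquad t\le\varsigma,
\end{equation}
for a scalar Brownian motion $\beta$ independent of $\xi$.

For a cost-feedback law, $u$, $\dot R$, and $\varsigma$ are nonanticipating functionals of $(\xi,|X|)$ that do not involve $e$. The drift in \eqref{eq:common} is bounded, so this stopped equation is unique in law, again by Girsanov's theorem. The law of $(\xi,|X_{\cdot\wedge\varsigma}|)$ under $\Q^e$ is therefore the same for every $e$. The same is true of the stopped input.

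Since $\dot R=(x^e/|x^e|)\tp[F(x^e,u)+w^e]$, we have $|c^e|\le C(|X-x^e|+\sigma^2)$ before $\varsigma$. The inequalities of Gr\"onwall and Doob give $\E^{\Q^e}\sup_{t\le\varsigma}|X-x^e|^2\le C\sigma^2$ for $\sigma\le1$. Hence
\[
 \E^{\Q^e}\cE(\tilde w^e)\le\E^{\Q^e}\frac12\int_0^\varsigma|w^e|^2\dd t+C\sigma .
\]
The integral is a function of $e$, $\varsigma$, and the stopped input. The joint law of the last two does not depend on $e$, so Fubini's theorem gives $\avg{\E^{\Q^e}\cE(\tilde w^e)}\le\Lambda+C\sigma$. For a deterministic label, this bound needs no equality of laws and holds for state feedback as well.

Finally, if $\sigma\max_{t\le T_0}|\beta_t|<\eta$, then $\varsigma=t_R$ and $|X_\varsigma|>1$. Thus $\Q^e\{\tau\le T_0\}\ge1-\sigma^2T_0/\eta^2$. Apply \eqref{eq:entropy} and average over $e$.
\end{proof}

The next lemma handles starting points near the origin and passes from exit probabilities to mean times.

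\begin{lemma}\label{lem:time}
Let $0<r<1/10$. Suppose that decoys with common parameters and energy at most $\Lambda$ exist from all $x_0$ with $r\le|x_0|\le5r$. Then $\Jc(r^2/2)\le\Lambda+18r$. If they exist whenever $r\le|x_0|<1$, then $\Jc(L)\le\Lambda+18r$. With deterministic labels, the same statements hold for $\Js$.
\end{lemma}
\begin{proof}
Let $|X_0|<r$, and fix a unit vector $\bar e$. On $[0,r]$, the disturbance $w=\Sigma^{-1}(3\bar e-F)$ changes the drift to $3\bar e$ and has energy at most $18r$. Under the changed measure, $X_r-X_0\to3r\bar e$ in mean square. By \eqref{eq:entropy}, uniformly in the law and in $X_0$,
\[
 \sigma^2\log\Prob\{r\le|X_r|\le5r\}\ge-18r-o(1).
\]
Conditionally on the past at a fixed time, a law of either class continues as a law of the same class, started from the current state. Let $y=r^2/2$ or $y=L$, according to the case, and put $T_1=T_0+r$. Lemma~\ref{lem:decoy} now gives
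\[
 \Prob\{\tau\le T_1\}\ge p_\sigma:=e^{-(\Lambda+18r+o(1))/\sigma^2}
\]
for every law and every initial state with $Y_0<y$. For an arbitrary initial state, conditioning at time $t$ yields
\[
 p_\sigma\Prob\{t<\tau,\ Y_t<y\}\le\Prob\{t<\tau\le t+T_1\}.
\]
Integration over $t\ge0$ gives $p_\sigma\cT_y\le T_1$.
\end{proof}

\subsection{Optimality of the fraction $1/(m+1)$}

\begin{theorem}\label{thm:converse}
Let $\UU\subset\R^m$ be compact and contained in no affine hyperplane. For every $n\ge\max\{m,2\}$ and $0<r<1/10$, there is a smooth plant on $\R^n$ with $h(x)=|x|^2/2$, $L=1/2$, constant $G$ of full column rank, uniformly nondegenerate noise, and a descent certificate $\Psi$, such that
\begin{gather*}
 (1-r)\frac{m+1}m\le\Psi(L)\le\Js(L)\le\frac{m+1}m+27r,\\
 \frac{1-r}m\le\Jc(L)\le\frac1m+27r
\end{gather*}
for every initial state with $|X_0|<1$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:KW} with $\hat\mu\equiv1$. Merge repeated points and discard zero weights. Let $\bar u$ and $\mathsf C$ be the mean and covariance of the design, and set
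\[
 z(u)=(m\mathsf C)^{-1/2}(u-\bar u),\qquad e_j=-z(u_j).
\]
Since $\varphi\tp\mathsf M^{-1}\varphi=1+m|z|^2$, \eqref{eq:KW} gives $|z|\le1$ on $\UU$. Moreover,
\begin{equation}\label{eq:John}
 \sum_jq_je_j=0,\qquad \sum_jq_je_je_j\tp=\frac1mI_m .
\end{equation}
Taking the trace shows that every $e_j$ is a unit vector. This is John's decomposition \cite{John}. We regard $\R^m$ as a subspace of $\R^n$.

Put $g_0=(m+1)/(2m)\in(\frac12,1]$. On the unit sphere, choose smooth functions $\chi_j$ with values in $[0,1]$, disjoint supports, and $\chi_j(e_j)=1$. Define
\[
 a(\theta)=-g_0+\sum_j\chi_j(\theta)\,\theta\tp e_j .
\]
Let $\chi:[0,\infty)\to[0,1]$ be smooth, zero near zero, and one on $[r,\infty)$. The plant has drift
\[
 F(x,u)=\chi(|x|)a(\theta)\theta-[1-\chi(|x|)]x+z(u)
\]
and diffusion \eqref{eq:Sigma} with $K=(\pi/r)\chi$. It is smooth and satisfies $|F|\le3$.

By \eqref{eq:John}, $\max_{\UU}[-\theta\tp z]\ge\max_j\theta\tp e_j\ge0$. Consequently $\max_{\UU}[-\theta\tp z]-a(\theta)\ge g_0$, and
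\[
 g(x)\ge|x|\,\bar g(|x|),\qquad \bar g(t)=\chi(t)g_0+[1-\chi(t)]t .
\]
As $s(x)=|x|$, the function $\Psi(y)=2\int_0^{\sqrt{2y}}\bar g(t)\dd t$ is a descent certificate, and $\Psi(L)\ge2g_0(1-r)$. The lower bounds follow from \eqref{eq:lower}.

For $r\le|x_0|<1$, we construct a decoy with $\eta=r/2$. The label is $e_j$ with probability $q_j$. During $[0,r]$, the path follows a great circle from $x_0$ to $|x_0|e_j$ at constant speed at most $\pi/r$. Its velocity is tangential, so $w=\Sigma^{-1}(\dot x-F)$ satisfies $|w|\le4$. This stage has energy at most $8r$.

The path then follows $\dot x=g_0e_j$ and reaches radius $1+\eta$ within time $1/g_0$. On this ray, $g_0-a(e_j)=2g_0-1=1/m$. Therefore $w=\Sigma^{-1}(e_j/m-z(u))$, and
\begin{equation}\label{eq:ray}
 |w|^2\le\big(1/m-e_j\tp z(u)\big)^2+r^2 .
\end{equation}
For every $u\in\UU$, \eqref{eq:John} gives
\[
 \avg{|w|^2}\le\frac1{m^2}+\frac1m+r^2=\frac{2g_0}m+r^2 .
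\]
The decoy thus has energy at most $1/m+9r$, with $M=4$ and $T_0=3$. If the label is fixed instead, \eqref{eq:ray} gives $|w|^2\le4g_0^2+r^2$, and the energy is at most $2g_0+9r$. Lemma~\ref{lem:time} proves both upper bounds.
\end{proof}

Letting $r\downarrow0$ and using \eqref{eq:lower} gives both worst-case exponents.

\begin{corollary}\label{cor:minimax}
For every compact $\UU\subset\R^m$ contained in no affine hyperplane,
\[
 \inf\frac{\Js(L)}{\Psi(L)}=1,\qquad \inf\frac{\Jc(L)}{\Psi(L)}=\frac1{m+1},
\]
where the infima are over all plants, initial states, and descent certificates satisfying Assumptions~\ref{ass:regular}--\ref{ass:descent}.
\end{corollary}

The laws in the definition of $\Jc$ know the plant, whereas the controller of Section~\ref{secIV} knows only $\UU$. Knowledge of the model therefore does not improve the worst-case exponent of cost feedback.

\subsection{Driftless plants and the free Brownian particle}\label{sec:free}

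The plant of Theorem~\ref{thm:converse} was designed to be difficult, and its noise is strong along the level sets of the cost. We now solve the standard problem
\begin{equation}\label{eq:free}
 \dd X_t=u_t\dd t+\sigma\dd B_t,\quad Y_t=\tfrac12|X_t|^2,\quad |u_t|\le1,
\end{equation}
in $\R^m$, with $L=1/2$. It also describes a rate-limited search for the minimizer of a static map when that minimizer performs a Brownian motion.

\begin{theorem}\label{thm:free}
Let $\UU$ be the closed unit ball.
\begin{enumerate}
\item[(a)] For every plant with $f=0$ satisfying Assumptions~\ref{ass:regular}--\ref{ass:descent}, the controller with the axis rule satisfies Theorem~\ref{thm:main} and Corollary~\ref{cor:lower} with $\Gamma=\Psi/(2\sqrt m)$.
\item[(b)] The plant \eqref{eq:free} has a descent certificate with $\Psi(L)=2$. For every initial state with $|X_0|<1$,
\[
 \lim_{y\downarrow0}\Js(y)=2,\qquad \lim_{y\downarrow0}\Jc(y)=\frac1{\sqrt m}.
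\]
\end{enumerate}
\end{theorem}
\begin{proof}
If $f=0$, then $g=|G\tp\nabla h|$, and \eqref{eq:kA} gives $\kappa_A(\vartheta(x))=g(x)/\sqrt m$. Theorem~\ref{thm:main}(b) proves (a). For \eqref{eq:free}, $g=s=|x|$, so $\Psi(y)=2\sqrt{2y}$ is a descent certificate. This gives the lower bounds in (b).

Fix $0<r<1/10$ and $\eta=r/2$, and let $r\le|x_0|\le5r$. The deterministic label $e=x_0/|x_0|$ and the disturbance $w=e-u$ form a decoy of energy at most $2$. Lemma~\ref{lem:time} gives $\Js(r^2/2)\le2+18r$.

For cost feedback, suppose first that $m\ge2$, and let $e$ be uniform on the unit sphere. During a time $r$, move from $x_0$ to $|x_0|e$ along a great circle at speed at most $5\pi$. This requires $|w|\le17$ and energy at most $145r$. Restart the clock.

The directions will now evolve by M\"obius transformations of the sphere, as they do in bicycle kinematics \cite{Levi}. For a vector function $c(t)\in\R^m$, let
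\begin{equation}\label{eq:Lorentz}
 \dot{\mathsf A}=\begin{bmatrix}0&c\tp\\c&0\end{bmatrix}\mathsf A,\qquad \mathsf A(0)=I_{m+1}.
\end{equation}
The matrix $\mathsf A$ lies in the identity component of the Lorentz group. Hence $\mathsf A\col(1,e)=\rho^e\col(1,\theta^e)$, with $\rho^e>0$ and $|\theta^e|=1$. Differentiation gives $\dot\rho^e=\rho^ec\tp\theta^e$ and $\dot\theta^e=P_{\theta^e}c$. Put
\[
 p=\avg{\theta^e},\qquad \zeta=\exp(-\avg{\log\rho^e}).
\]
The Appendix proves that
\begin{equation}\label{eq:cov}
 \zeta\le1,\qquad \avg{(\theta^e-p)(\theta^e-p)\tp}\preceq\frac\zeta mI_m .
\end{equation}
Taking the trace gives $1-|p|^2\le\zeta$.

With $v_0=1/\sqrt m$, close \eqref{eq:Lorentz} by
\[
 c=\frac{u-v_0p}R,\qquad \dot R=u\tp p+v_0\zeta,\qquad R(0)=|x_0| .
\]
This is an ordinary differential equation for $(\mathsf A,R)$, smooth in these variables for $R>0$. The path $x^e=R\theta^e$ corresponds to the disturbance
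\[
 w^e=\dot x^e-u=[v_0\zeta-u\tp(\theta^e-p)]\theta^e-v_0P_{\theta^e}p ,
\]
which has norm at most $4$. Since $\dot\zeta=-\zeta c\tp p$,
\begin{equation}\label{eq:progress}
 \frac{\dd}{\dd t}(R\zeta)=v_0\zeta(\zeta+|p|^2)\ge v_0\zeta .
\end{equation}
Thus $R\ge R\zeta\ge r$, the vector $c$ is bounded, and the solution does not blow up. While $R\le2$, the product $R\zeta$ grows at exponential rate at least $v_0/2$. The radius therefore reaches $1+\eta$ within time $2\sqrt m\log(2/r)$.

Jensen's inequality gives $\avg{|P_{\theta^e}p|^2}\le|p|^2(1-|p|^2)\le|p|^2\zeta$. Using \eqref{eq:cov} and then $1\le\zeta+|p|^2$, we obtain
\[
 \avg{|w^e|^2}\le v_0^2\zeta(\zeta+1+|p|^2)\le2v_0^2\zeta(\zeta+|p|^2).
\]
By \eqref{eq:progress}, the energy of this stage is at most $v_0$ times the increase of $R\zeta$, which is at most $1+\eta-r<1$. Lemma~\ref{lem:time} gives $\Jc(r^2/2)\le v_0+163r$.

For $m=1$, let $|X_0|<r$, and let $\tau_0$ be the first zero of $X$. On the horizon $T_1=1+2r$, let $\Q$ replace the drift by $-\sgn X$ before $\tau_0$ and by $\sgn X$ afterwards. Then $\E^{\Q}(\tau_0\wedge T_1)\le r$. Reflecting the path after $\tau_0$ preserves $\Q$ and the input. Hence $\E^{\Q}[u_t\sgn(X_t)\ind_{\{t>\tau_0\}}]=0$, and the mean energy is at most $2r+T_1=1+4r$. By Tanaka's formula, on $\{\tau_0\le T_1\}$,
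\[
 |X_{T_1}|\ge T_1-\tau_0-2\sigma\max_{t\le T_1}|\beta_t|
\]
for a Brownian motion $\beta$. Since $\tau_0-|X_0|\to0$ in $\Q$-probability, $\Q\{\tau\le T_1\}\to1$ uniformly in $X_0$. Inequality \eqref{eq:entropy} and the last step in the proof of Lemma~\ref{lem:time} give $\Jc(r^2/2)\le1+4r$. Letting $r\downarrow0$ completes the proof.
\end{proof}

\begin{remark}
Theorem~\ref{thm:free}(b) concerns the time spent near the optimum, where the noise can change the direction of the particle at little cost. It gives no upper bound on $\E\tau$ for a controller that holds the particle away from the optimum. Theorem~\ref{thm:converse} bounds $\E\tau$ itself.
\end{remark}

\section{Bounded Actuation in a Hydrodynamic Saddle Trap}\label{secVIII}

The normalized trap model of \cite{Source} is
\[
\begin{aligned}
 \dd X_1&=(aX_1+d+bu)\dd t+\sigma\dd B_1,\\
 \dd X_2&=-aX_2\,\dd t+\sigma\dd B_2 ,
\end{aligned}
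\]
with cost $h(x)=\bar h(|x|)$, where $\bar h(r)=h_0-I_0e^{-r^2/2}$. The strain rate $a>0$, offset $d$, signed gain $b\ne0$, and optical constants $h_0$ and $I_0>0$ are unknown. We impose $|u|\le U$ and regard the particle as lost at radius $R$, so that $L=\bar h(R)$.

\begin{proposition}\label{prop:trap}
Put $A_u=|b|U$ and $A_f=2aR+|d|$, and suppose that $A_u\ge A_f$. Use the axis rule, with $\omega\to\infty$ and $\omega\le\sigma^{-4/5}$. Then, for every $y\in(h^\star,L]$,
\[
 \liminf_{\sigma\downarrow0}\sigma^2\log\cT_y\ge\frac{A_u}{A_u+A_f}\,aR^2 .
\]
For every amplitude $U$, $\Js(L)\le aR^2$.
\end{proposition}
\begin{proof}
Let $0<r=|x|\le R$ and $c=x_1/r$. Then $s(x)=\bar h'(r)$ and $\vartheta(x)=\bar h'(r)\col(\alpha,bc)$, where
\[
 \alpha=ar(2c^2-1)+dc\le A_f|c|-ar .
\]
By \eqref{eq:kA}, $\kappa_A(\vartheta(x))/\bar h'(r)=\max\{|\alpha|,A_u|c|\}-\alpha$. This is at least
\[
 \max\{2ar-2A_f|c|,\ ar+(A_u-A_f)|c|\}.
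\]
Average the two entries with weights proportional to $A_u-A_f$ and $2A_f$. The terms in $|c|$ cancel, leaving $2arA_u/(A_u+A_f)$. Therefore $\Gamma(\bar h(r))=ar^2A_u/(A_u+A_f)$ defines a certificate for $\kappa_A(\vartheta(x))$, and Corollary~\ref{cor:lower} applies.

The upper bound follows from the exit time of the unactuated coordinate. As shown in \cite[App.~B]{Source}, every controller satisfies $\E\tau\le(\sqrt\pi/a)\int_0^{\sqrt aR/\sigma}e^{t^2}\dd t$.
\end{proof}

For the nominal values $a=b=1$ and $d=1/4$ of \cite{Source}, and $R=1/2$, the amplitude $U=5$ secures at least $80\%$ of the exponent available to any state feedback of any amplitude. The cosine probe simulated in \cite{Source} has amplitude $40$. Our bound is asymptotic and requires fast switching, so it does not compare the two controllers at the finite noise levels of those simulations.

\section{Conclusion}\label{secIX}

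For small-noise, input-affine diffusions with a descent certificate, replacing state feedback by exact cost feedback divides the worst-case residence exponent by $m+1$. The factor is the same for every compact input set of full affine dimension. A gradient estimator with a descent mode and a D-optimal probing mode attains it without a model. For driftless plants with inputs in a ball, the sharp factor for the time spent near the optimum is $2\sqrt m$. The corresponding limits under measurement noise or finite actuator bandwidth, and for costs that are not control Lyapunov functions, are not determined here.

\appendix[Covariance Bound for M\"obius Images of the Sphere]

We prove \eqref{eq:cov} for $m\ge2$. Every matrix in the identity component of the Lorentz group is a product of a spatial rotation, a boost of rapidity $t\ge0$ along the first axis, and another rotation. The rotations do not affect \eqref{eq:cov}. With $z$ the first coordinate of the uniform label, we may thus assume
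\[
 \rho=\cosh t+z\sinh t,\qquad \theta_1=\frac{\sinh t+z\cosh t}{\rho}.
\]
Then $\partial_t\log\rho=\theta_1$ and $\partial_t\theta_1=1-\theta_1^2=(1-z^2)/\rho^2$. Put $p_1=\avg{\theta_1}$ and $V=\avg{1-\theta_1^2}/(m-1)$. With primes denoting derivatives in $t$,
\[
 \zeta'=-p_1\zeta,\qquad p_1'=(m-1)V .
\]
At $t=0$, we have $\zeta=1$, $p_1=0$, and $V=1/m$. Hence $p_1\ge0$ and $\zeta\le1$.

By symmetry, the covariance of $\theta$ is diagonal. Its transverse entries equal $V$. Its first entry is $V-Q$, where
\[
 Q=mV-1+p_1^2 .
\]
It suffices to show that $Q\ge0$ and $V\le\zeta/m$.

The density of $z$ is proportional to $(1-z^2)^{(m-3)/2}$. Integration by parts gives
\[
 \avg{z/\rho}=-\frac{\sinh t}{m-1}\avg{(1-z^2)/\rho^2}=-V\sinh t .
\]
Since $\theta_1\cosh t-\sinh t=z/\rho$, it follows that $V=1-p_1\coth t$ for $t>0$. Differentiating and using this identity,
\[
\begin{aligned}
 V'&=(1-mV)\coth t-p_1=-Q\coth t-p_1V,\\
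 Q'&=-mQ\coth t+(m-2)p_1V .
\end{aligned}
\]
The second equation gives $(Q\sinh^mt)'\ge0$, so $Q\ge0$. The first then gives $(V/\zeta)'=-(Q/\zeta)\coth t\le0$, so $V\le\zeta/m$.
\hfill$\square$

\end{document}
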